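# On the expected number of internal equilibria in random evolutionary games with exchangeable payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-player two-strategy evolutionary game can have $d-1$ internal equilibria. If its payoff differences are centred, jointly Gaussian and equally correlated, it has only $O(\sqrt d)$ on average, and fewer as the correlation increases. We ask which feature of that model makes equilibria scarce, and show that exchangeability suffices. For any exchangeable payoff differences, with no moment or continuity assumption, the expected number of internal equilibria is at most $C\,\mathbb E\min\{\sqrt d,V\}$. Here $V$ is the empirical variance divided by the squared empirical mean, and $C$ is an absolute constant. For a randomly ordered list with bounded standardised third absolute moment, this bound is sharp up to multiplicative and additive constants. Consequently, at any fixed correlation $0<r<1$, exchangeable games realise every growth exponent strictly between $0$ and $1/2$. Without exchangeability, standard normal marginals and constant correlation $r$ allow $(1-r)(d-1)/2$ equilibria on average.

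## 1 Introduction

### 1.1 Motivation

Internal equilibria of the replicator dynamics are states in which strategies coexist. Their number in a game with random payoffs is a benchmark for the diversity that group interactions can support [GT10, DH16]. With $d$ players and two strategies, they correspond to the positive roots of

$$P(y)=\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}y^k,\tag{1}$$

where $\beta_k$ is the payoff advantage of the first strategy when $k$ co-players use it. We write $N$ for the number of these roots.

For independent standard Gaussian $\beta_k$, Can, Duong and Pham proved that $\mathbb EN\sim\sqrt{d/2}$ [CDP22]. Duong, Tran and Han [DTH19a] studied jointly Gaussian coefficients with a constant correlation $r$. They proved that $\mathbb EN$ decreases with $r$, and their formal computations give the order $d^{1/4}$ for $0<r<1$. Both papers rely on the Gaussian Kac–Rice formula.

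The model of [DTH19a] has three features: normality, a prescribed correlation, and a law that is unchanged when the group compositions are permuted. The last feature, exchangeability, makes sense for arbitrary payoffs. It suggests the following question, which does not seem to have been considered: **if an arbitrary list of payoff differences is assigned to the group compositions in random order, how many internal equilibria can be expected, and which statistic of the list takes the place of the correlation?**

The list may depend on $d$, consist mostly of zeros, or spread over many orders of magnitude. Universality theorems such as [TV15], and the results of [DNO26] on non-centred polynomials, concern other weights and need independence and moment bounds. Descartes' rule of signs was applied to (1) in [DTH19b]. For independent, symmetric and continuous coefficients, its direct use gives only $\mathbb EN\le(d-1)/2$.

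The closest result is due to Söze [Söz17]: a Kac polynomial $\sum_{k<d}\beta_ky^k$ with exchangeable coefficients has $O(\log d)$ non-zero real roots on average. It was extended to critical points in [DNP+25]. We know of no counterpart for binomial weights, even for independent coefficients with an arbitrary common law.

### 1.2 Summary of main results

Let

$$\mu=\frac1d\sum_k\beta_k,\qquad s^2=\frac1d\sum_k(\beta_k-\mu)^2,\qquad V=\frac{s^2}{\mu^2}.$$

We set $V=0$ if $s=0$, and $V=\infty$ if $\mu=0<s$. Roots are counted with multiplicity, and $N=0$ if all $\beta_k$ vanish. A *shuffled list* is a fixed list of $d$ real numbers placed in uniformly random order.

**Theorem 1.1** (Internal equilibria under exchangeable payoffs). *There are absolute constants $c,C>0$ such that the following hold for two-strategy games with $d\ge2$ players.*

1) *(Upper bound) If $(\beta_0,\dots,\beta_{d-1})$ is exchangeable, then*
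$$\mathbb EN\le C\,\mathbb E\min\{\sqrt d,V\}.$$

2) *(Lower bound) For a shuffled list with $s>0$, put $\kappa=\frac1d\sum_k|\beta_k-\mu|^3/s^3$. Then*
$$\mathbb EN\ge c\min\{\sqrt d,V\}-C\kappa^2 .$$

3) *(Growth at fixed correlation) Fix $0<r<1$ and let $\beta_k=\sqrt r\,Y+\sqrt{1-r}\,\xi_k$. Suppose that the $\xi_k$ are i.i.d. and independent of $Y$, with mean $0$, variance $1$ and finite third absolute moment. Suppose that neither law depends on $d$, and that $\mathbb P(|Y|\le\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$. Then, as $d\to\infty$,*
$$\mathbb EN\ \begin{cases}\asymp d^{(2-\alpha)/4}&\text{if }0<\alpha<2,\\ \asymp\log d&\text{if }\alpha=2,\\ =O(1)&\text{if }\alpha>2,\end{cases}$$
*with implied constants depending on $r$ and the two laws.*

4) *(Failure without exchangeability) For each $0\le r\le1$ there are standard normal variables $\beta_k$, not required to be jointly normal, with all pairwise correlations equal to $r$ and $\mathbb EN=(1-r)(d-1)/2$.*

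Thus no exchangeable law produces more equilibria than the independent Gaussian law, beyond a constant factor. The statistic $V$ plays the role of $(1-r)/r$; see (2). When $Y$ has variance $1$, all the games in part 3 have the same correlation $r$. The exponent $1/4$ of [DTH19a] is the case $\alpha=1$, so it reflects the behaviour of the common component near zero.

As a by-product, we prove part 1 for the positive roots of $\sum_k\beta_k\binom{d-1}k^\gamma y^k$, for each $0<\gamma\le1$, with a constant depending on $\gamma$. This family was studied in [CDP22] for independent Gaussian coefficients. The case $\gamma=1/2$ gives the elliptic polynomials.

### 1.3 Methodology of the present work

We follow Söze's plan of multiplying by a positive function, applying Descartes' rule, and bounding the probability of each sign change. The use of a multiplier goes back to Bloch and Pólya [BP32].

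In Söze's treatment of positive roots, the resulting weights are linear, and the difference of two consecutive coefficients is invariant under permutations. Here the weights are bell-shaped, the difference depends on the order, and a large payoff far in the tail can outweigh all the others. We split the difference into dyadic scales, and on each scale compare the payoffs with those in a disjoint block. Payoffs within the range of that block are controlled by reshuffling the block. The few outside its range are moved one at a time.

We also use an anti-concentration estimate, Lemma 3.6, which is a variant of [Söz17, Lemma 4] for unequally spaced weights. Related estimates appear in [DNP+25, BBDV26, HPZ26]. Our proof combines the exchangeable-pair arguments of [HC78, Cha07] with a chain argument in the spirit of [Erd45].

### 1.4 Organisation of the paper

Section 2 describes the model and proves part 4 of Theorem 1.1. Section 3 proves part 1, and Section 4 proves parts 2 and 3. Section 5 discusses limitations and open questions. The Appendix proves four technical lemmas.

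## 2 Replicator dynamics with exchangeable payoffs

Put $n=d-1$. Let $a_k$ and $b_k$ be the payoffs of strategies A and B against $n$ co-players of whom $k$ play A, and let $\beta_k=a_k-b_k$. The frequency $x$ of A evolves by

$$\dot x=x(1-x)g(x),\qquad g(x)=\sum_{k=0}^n\beta_k\binom nk x^k(1-x)^{n-k}.$$

Internal equilibria are the zeros of $g$ in $(0,1)$. The substitution $y=x/(1-x)$ turns them into the positive roots of (1).

The vector $\beta$ is *exchangeable* if its law is invariant under permutations of the indices. This holds whenever the columns $(a_k,b_k)$ of the payoff matrix are exchangeable. Conditionally on its multiset of values, an exchangeable vector is a shuffled list, and $V$ is constant. It therefore suffices to prove the upper bound for shuffled lists.

To relate $V$ to correlation, multiply a shuffled list with $\mu\ne0$ by one independent fair sign. This centres the entries and leaves $N$ unchanged. Their pairwise correlation is then $r=(\mu^2-s^2/n)/(\mu^2+s^2)$, so that

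$$V=\frac{1-r}{r+1/n}.\tag{2}$$

The next result shows that marginals and correlations alone do not make equilibria scarce.

**Proposition 2.1.** *Part 4 of Theorem 1.1 holds.*

*Proof.* Let $(R,\phi)$ be the polar coordinates of a standard Gaussian vector in the plane. Independently, let $\vartheta$ equal $0$ with probability $r$ and otherwise be uniform on $(0,\pi)$. Put $\beta_k=R\cos(k\vartheta+\phi)$. Each $\beta_k$ is standard normal, and $\mathbb E\beta_k\beta_l=\mathbb E\cos((k-l)\vartheta)=r$ for $k\ne l$. Moreover,

$$g(x)=R\,\mathrm{Re}\big[e^{\mathrm i\phi}(1-x+xe^{\mathrm i\vartheta})^n\big].$$

For $0<\vartheta<\pi$, the number $1-x+xe^{\mathrm i\vartheta}$ never vanishes, and its argument increases from $0$ to $\vartheta$ with positive derivative. Averaging over $\phi$ gives $\mathbb E[N\mid\vartheta]=n\vartheta/\pi$, which also holds for $\vartheta=0$. Hence $\mathbb EN=(1-r)n/2$. ∎

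## 3 The expected number of internal equilibria: upper bound

Fix $0<\gamma\le1$; the game corresponds to $\gamma=1$. In this section and the Appendix, $c$, $C$, $K$ and $j_0$ are positive constants depending only on $\gamma$. The values of $c$ and $C$ may change from line to line, and $j_0$ is sufficiently large.

**Theorem 3.1.** *For every shuffled list, the number $N_\gamma$ of positive roots of $\sum_k\beta_k\binom nk^\gamma y^k$ satisfies $\mathbb EN_\gamma\le C\min\{\sqrt d,V\}$.*

We may assume $s>0$. We regard the entries of the list as distinguishable *items*, even when their values coincide, and call the indices $k$ *sites*.

### 3.1 From roots to sign changes

Multiply the polynomial by $\sum_k\binom nk^\gamma y^k$. For $0\le j\le2n$, the coefficient of $y^j$ in the product is a positive multiple of

$$X_j=\sum_kw^{(j)}_k\beta_k,\qquad w_k^{(j)}\propto\binom nk^\gamma\binom n{j-k}^\gamma,\qquad\sum_kw_k^{(j)}=1.$$

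Let $\mathcal C_j=\{X_{j-1}X_j\le0,\ X_{j-1}\ne X_j\}$. Descartes' rule gives $N_\gamma\le\sum_{j=1}^{2n}\mathbf 1_{\mathcal C_j}$. Reversing the list exchanges $\mathcal C_j$ and $\mathcal C_{2n+1-j}$, so

$$\mathbb EN_\gamma\le2\sum_{j=1}^n\mathbb P(\mathcal C_j).\tag{3}$$

Fix $j_0\le j\le n$, and write $X=X_j$, $X'=X_{j-1}$, $w=w^{(j)}$ and $w'=w^{(j-1)}$. Only the sites $0\le k\le j$ enter these sums. For these sites put

$$\ell=\sqrt j,\qquad t_k=\frac{|k-j/2|}{\ell},\qquad\eta_k=\frac{w_k}{\ell}\Big(t_k+\frac1\ell\Big).$$

Note that $w_k/j\le\eta_k\le w_k$.

**Lemma 3.2.**

(a) *If $t_k\le t_l$, then $w_l\le w_ke^{-\gamma(t_l^2-t_k^2)}$. If also $t_l\le\ell/4$, then $w_l\ge w_ke^{-8\gamma(t_l^2-t_k^2)}$. Consequently $w_k\le C\ell^{-1}e^{-\gamma t_k^2}$ for all $k$, and $w_k\ge c\ell^{-1}e^{-8\gamma t_k^2}$ when $t_k\le\ell/4$.*

(b) *If $t_k\le\ell/4$, then $|w_k'-w_k|\le C\eta_k$.*

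(c) *We have $w_k'\le Cjw_k$ for all $k$, and $w'_k\ge cw_k/j$ for $k<j$.*

*Proof.* See Appendix 6.1. ∎

### 3.2 Decomposition into scales

Define $I$ by $2^I\le j^{2/5}<2^{I+1}$, and call a site *far* if $t_k>2^I$. Set

$$R_0=\{k:t_k\le1\},\qquad R_i=\{k:2^{i-1}<t_k\le2^i\}\quad(1\le i\le I+1).$$

For $0\le i\le I$, let $J_i=R_i\cup R_{i+1}$. To each $J_i$ we attach a block of sites disjoint from it:

$$B_0=\{k>j/2:2<t_k\le3\},\qquad B_i=\{k>j/2:2^{i-4}<t_k\le2^{i-3}\}\quad(i\ge1).$$

Since $j\ge j_0$, all these sets lie in $\{t_k\le\ell/4\}$.

**Lemma 3.3.** *We can write $w'-w=v^0+\dots+v^I+v^{\rm far}$, where:*

- *$v^i$ is supported on $J_i$, has sum zero, and satisfies $|v^i_k|\le C\eta_k$;*
- *$v^{\rm far}$ is supported on the far sites and satisfies $|v^{\rm far}_k|\le Cjw_k$.*

*Proof.* See Appendix 6.2. ∎

We first deal with the far sites. Put $q_k=w_k|\beta_k|$ and $M=\max_kq_k$, and note that $M>0$ on $\mathcal C_j$. Let

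$$F_j=\mathcal C_j\cap\{q_k\ge j^{-5}M\text{ for some far }k\}.$$

**Lemma 3.4.** $\mathbb P(F_j)\le Cj^{-3/4}$.

*Proof.* Call a site $p$ *dominant* if $q_p>j^5\max_{k\ne p}q_k$. If some $p<j$ is dominant, then by Lemma 3.2(c) both $X$ and $X'$ have the strict sign of $\beta_p$, and $\mathcal C_j$ fails. If $j$ is dominant, then $|\beta_j|>|\beta_k|$ for all $k<j$, because $w_j$ is the least weight. This has probability at most $1/(j+1)$.

Consider now an arrangement in $F_j$ with no dominant site. It has a far site $k$ with

$$j^{-5}M'\le w_k|\beta_k|\le j^5M',\qquad M'=\max_{l\ne k}q_l>0.\tag{4}$$

Fix such a $k$, and a site $l\ne k$ attaining $M'$. For any $k'\ne l$ with $t_{k'}\le2^{I-1}$, exchange the items at $k$ and $k'$. There are at least $cj^{9/10}$ choices of $k'$.

Lemma 3.2(a) gives $w_{k'}\ge j^{11}w_k$. After the exchange, the weighted absolute value at $k'$ is therefore at least $j^6M'$. The one at $k$ is $w_k|\beta_{k'}|\le q_{k'}\le M'$, and the one at $l$ is still $M'$. So the new arrangement determines $k'$, $M'$ and the value $\beta_k$.

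Adjacent far weights differ by a factor of at least $\exp(cj^{-1/10})$. Hence (4) leaves at most $Cj^{1/10}\log j$ possibilities for $k$, and $k$ determines the original arrangement. By double counting, the arrangements under consideration have total probability at most $Cj^{-4/5}\log j$. ∎

On scale $i$, let $\beta^-$ and $\beta^+$ be the least and greatest values in $B_i$. For $k\in J_i$, let $\hat\beta_k$ be the point of $[\beta^-,\beta^+]$ nearest to $\beta_k$, and let $h_k=|\beta_k-\hat\beta_k|$. With $\bar\eta_i=\max_{k\in J_i}\eta_k$, define

$$S_i=\Big|\sum_{k\in J_i}v^i_k\hat\beta_k\Big|+\bar\eta_i(\beta^+-\beta^-),\qquad H_i=\sum_{k\in J_i}\eta_kh_k,\qquad Z_i=S_i+H_i .$$

These definitions give

$$\Big|\sum_kv^i_k\beta_k\Big|\le CZ_i,\qquad\min\{w_k,w_l\}\,|\beta_k-\beta_l|\le jZ_i\quad(k,l\in J_i).\tag{5}$$

**Lemma 3.5.** *Let $\omega_i=K(i+1)^2$, with $K\ge1$ sufficiently large. On $\mathcal C_j\setminus F_j$ we have $|X|<\omega_iZ_i$ for some $0\le i\le I$.*

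*Proof.* Put $\Sigma=\sum_iZ_i$. On this event, Lemma 3.3 and (5) give

$$|X|\le|X'-X|\le C\Sigma+Cj^{-3}M.\tag{6}$$

If $|X|\ge M/2$, it follows that $M\le C\Sigma$.

Suppose that $|X|<M/2$, and let $q_p=M$. Then there is a site $p'$ with $\beta_p\beta_{p'}<0$ and $q_{p'}\ge M/(2j)$. Neither site is far. Join $p$ to $p'$ through one site in each set $R_i$ lying strictly between theirs. All weights on this path are at least $\min\{w_p,w_{p'}\}$, and its steps lie in different sets $J_i$. By (5),

$$\frac M{2j}\le\min\{w_p,w_{p'}\}\,|\beta_p-\beta_{p'}|\le j\Sigma .$$

In both cases $\Sigma>0$, and (6) gives $|X|\le C\Sigma$. If $\omega_iZ_i\le|X|$ for every $i$, then $\Sigma\le C\Sigma\sum_i\omega_i^{-1}$, which is false for large $K$. ∎

### 3.3 The estimate on one scale

**Lemma 3.6.** *Let $m\ge2$, and let $(z_1,\dots,z_m)$ be a shuffled list with mean $\bar z$ and $\sigma^2=\sum_k(z_k-\bar z)^2>0$. Let $u_1,\dots,u_m$ lie in an interval of length $W$, and put $T=\sum_ku_k(z_k-\bar z)$.*

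(a) $\mathbb ET^8\le C(W\sigma)^8$.

(b) *If $|u_k-u_l|\ge\delta>0$ whenever $k\ne l$, then for all $x\in\mathbb R$ and $L\ge0$,*

$$\mathbb P(|T-x|\le L)\le\frac Cm\Big(1+\frac{WL}{m\delta^2\sigma}\Big)\,\mathbb P\big(|T|\ge|x|-L-4W\sigma\big)^{1/2}.$$

*Proof.* See Appendix 6.3. ∎

Let $U_i=B_i\cup J_i$, and let $\mathcal F_i$ be the $\sigma$-field recording the item at each site of $\{0,\dots,n\}\setminus U_i$. Writing $\bar\beta_U$ for the mean value on a set $U$, put

$$m_i=2^i\ell,\qquad\sigma_i^2=\sum_{k\in U_i}(\beta_k-\bar\beta_{U_i})^2,\qquad\tau_i=\frac{\sigma_i}{m_i},\qquad x_i=\mathbb E[X\mid\mathcal F_i].$$

Let $\Theta_i=\min\{1,(\tau_i/x_i)^4\}$, with $\Theta_i=1$ if $x_i=0$. All these quantities are $\mathcal F_i$-measurable. The factor $\Theta_i$ is needed only for the bound in terms of $V$.

**Proposition 3.7.** $\mathbb P(|X|<\omega_iZ_i\mid\mathcal F_i)\le C\omega_i^{20}\,\Theta_i/m_i$.

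*Proof.* We work conditionally on $\mathcal F_i$ and drop the index $i$. We may assume $\sigma>0$, since otherwise $Z=0$.

*Step 1: preliminary bounds.* Both $|B|$ and $|J|$ lie between $cm$ and $Cm$. Lemma 3.2(a) gives three further facts:

- $w_k\le C/m$ on $U$;
- the weights at distinct sites of $B$ differ by at least $\delta=c\,2^i\ell^{-2}e^{-\gamma4^i/8}$;
- $\bar\eta\le C2^i\ell^{-2}e^{-\gamma4^i/4}$.

For the second fact we used $w_k-w_{k+1}\ge2\gamma w_{k+1}t_k/\ell$. It follows that

$$\omega\bar\eta\le Cm^2\delta^2\le Cm^{-2}.\tag{7}$$

Values on $U$ differ by at most $2\sigma$, and $v^i$ has sum zero, so $Z\le Cm\bar\eta\sigma$. By (7) and Lemma 3.6(a),

$$\omega Z\le C\tau\ \text{ for every arrangement},\qquad\mathbb E(X-x)^8\le C\tau^8.\tag{8}$$

*Step 2: comparison of $J$ with $B$.* Rank the items of $U$ by decreasing value, breaking ties by a fixed rule. Let $\Lambda^+$ be the maximum, over initial segments of this ranking, of

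$$\frac{\text{number of items of the segment placed in }J}{1+\text{number of items of the segment placed in }B}.$$

Define $\Lambda^-$ from the reverse ranking, and put $\Lambda=\Lambda^++\Lambda^-$.

Let $\theta=|B|/|U|\ge c$, and let $a\ge2/\theta$ be an integer. If $\Lambda^+>a$, then for some integer $b\ge0$ at most $b$ of the first $a(b+1)$ items are placed in $B$. Hoeffding's inequality for sampling without replacement [Hoe63] bounds the probability of this by $\exp(-\theta^2a(b+1)/2)$. Summing over $b$ gives $\mathbb P(\Lambda^+>a)\le Ce^{-ca}$. The same holds for $\Lambda^-$, so each fixed moment of $\Lambda$ is bounded by a constant.

Let $\mathcal G$ record which items are placed in $B$. Call an item in $J$ an *outlier* if its value lies outside $[\beta^-,\beta^+]$, and let $G$ be the number of outliers. Put $\sigma_B^2=\sum_{k\in B}(\beta_k-\bar\beta_B)^2$. Then $\Lambda$, $G$ and $\sigma_B$ are $\mathcal G$-measurable, and

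$$G\le\Lambda,\qquad\sum_{k\in J}(\hat\beta_k-\bar\beta_B)^2\le2\Lambda\sigma_B^2.\tag{9}$$

The first inequality is immediate. For the second, observe that for every real $y$,

$$\#\{k\in J:\hat\beta_k>y\}\le2\Lambda\,\#\{k\in B:\beta_k>y\}.$$

Indeed, the left side vanishes if $y\ge\beta^+$. Otherwise the count on the right is at least $1$, and the definition of $\Lambda^+$ applies. Integrate against $2(y-\bar\beta_B)\,dy$ over $y>\bar\beta_B$, and argue symmetrically below $\bar\beta_B$.

Given $\mathcal G$, the arrangement on $J$ is uniform, so $\sum_kv^i_k\hat\beta_k$ has conditional mean zero. The variance formula (14), together with (9) and $\beta^+-\beta^-\le2\sigma_B$, gives

$$\mathbb E[S^2\mid\mathcal G]\le C(1+\Lambda)\,\bar\eta^2\sigma_B^2.\tag{10}$$

The event $|X|<\omega Z$ implies $|X|<2\omega S$ or $|X|<2\omega H$. We treat these separately.

*Step 3: the event $|X|<2\omega S$.* Let $\mathcal H$ record the arrangement outside $B$, and put $\tilde x=\mathbb E[X\mid\mathcal H]$. The variable $S$ is $\mathcal H$-measurable and vanishes when $\sigma_B=0$. When $\sigma_B>0$, apply Lemma 3.6(b) on $B$ with $W=C/m$ and $L=2\omega S$. By (7), (8) and $\sigma_B\le\sigma$,

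$$\mathbb P(|X|<2\omega S\mid\mathcal H)\le\frac Cm\Big(1+\frac S{\bar\eta\sigma_B}\Big)\,\mathbb P\big(|X-\tilde x|\ge|\tilde x|-C\tau\mid\mathcal H\big)^{1/2}.$$

By (10), the factor in parentheses has bounded second moment on $\{\sigma_B>0\}$. The last event implies

$$|x|\le|x-\tilde x|+|X-\tilde x|+C\tau .$$

By (8) and Jensen's inequality, the right side has eighth moment at most $C\tau^8$. That event therefore has probability at most $C\Theta^2$. The Cauchy–Schwarz inequality now gives $\mathbb P(|X|<2\omega S)\le C\Theta/m$.

*Step 4: the event $|X|<2\omega H$.* We first show that if $p,p'\in J$ lie on the same side of $j/2$ and $\Omega\ge1$, then

$$|w_p-w_{p'}|\le\Omega(\eta_p+\eta_{p'})\quad\Longrightarrow\quad|p-p'|\le C\Omega^{20}.\tag{11}$$

This is trivial if $\Omega>j^{1/20}$. Otherwise, suppose that $t_p<t_{p'}$, so that $1/\ell\le t_{p'}\le2j^{2/5}$. The hypothesis and Lemma 3.2(a) give

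$$1-e^{-\gamma(t_{p'}^2-t_p^2)}\le4\Omega t_{p'}/\ell\le8j^{-1/20}\le\tfrac12 .$$

Hence $\gamma(t_{p'}^2-t_p^2)\le8\Omega t_{p'}/\ell$. Since $t_{p'}^2-t_p^2\ge t_{p'}|p-p'|/\ell$, we obtain (11).

Condition on $\mathcal G$. We may assume $G\ge1$, and we put $\Omega=2\omega G$. For an outlier $e$, let $h>0$ be the distance of its value from $[\beta^-,\beta^+]$, and let $p$ be its random site. By (8), the event $|X|<2\omega H$ is contained in the union, over outliers, of

$$E_e=\{|X|<\Omega\eta_ph\}\cap\{|X|\le C\tau\}.$$

Fix $e$. Condition further on the arrangement in $B$, the sites of the other outliers, and the left-to-right order of the non-outliers in $J$. There remain $|J|-G+1\ge|J|/G$ equally likely arrangements, indexed by $p$. Each is obtained from the previous one by exchanging $e$ with the next non-outlier.

The value of $e$ differs from that of every non-outlier by at least $h$, always in the same direction. Also, $w$ is monotone on each side of $j/2$. So for $p,p'$ on the same side, the corresponding values of $X$ differ by at least $h|w_p-w_{p'}|$. By (11), at most $C\Omega^{20}$ of these arrangements belong to $E_e$.

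The total variation of $w$ along $J$ is at most $C/m$, so $X$ varies by at most $C\tau$ over these arrangements. If one of them belongs to $E_e$, then all satisfy $|X|\le C\tau$, with a larger $C$. Averaging, and summing over $e$, we get

$$\mathbb P(|X|<2\omega H\mid\mathcal G)\le\frac{C\omega^{20}G^{22}}m\,\mathbb P(|X|\le C\tau\mid\mathcal G).$$

By (8), $\mathbb P(|X|\le C\tau)\le C\Theta^2$, and by Step 2, $\mathbb EG^{44}\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.4 Proof of Theorem 3.1

Since $\sum_i\omega_i^{20}2^{-i}<\infty$, Lemma 3.5 and Proposition 3.7 give

$$\mathbb P(\mathcal C_j)\le\mathbb P(F_j)+Cj^{-1/2}\max_{0\le i\le I}\mathbb E\Theta_i.\tag{12}$$

By Lemma 3.4 and $\Theta_i\le1$, this is at most $Cj^{-1/2}$. The same bound is trivial for $j<j_0$, so (3) yields $\mathbb EN_\gamma\le C\sqrt d$.

It remains to prove $\mathbb EN_\gamma\le CV$ when $\mu\ne0$. Rescale so that $\mu=1$, and put $\xi=\beta_0-1$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=V$. The event $\mathcal C_j$ requires $\beta_k\le0$ for some $k\le j$. By Chebyshev's inequality, the terms $j<j_0$ therefore contribute at most $CV$ to (3). For the other terms we use the following estimate.

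**Lemma 3.8.** *If $\mu=1$, then for $0\le i\le I$,*

$$\mathbb E\Theta_i\le C\Big(\mathbb E\big[|\xi|;\,\xi^2>j\big]+j^{-3/2}\,\mathbb E\big[\xi^4;\,\xi^2\le j\big]+\min\{1,V^2/j\}\Big).$$

*Proof.* See Appendix 6.4. ∎

For $u>0$, summing over positive integers $j$,

$$\sum_{j<u^2}j^{-1/2}\le2u,\qquad\sum_{j\ge u^2}j^{-2}\le\frac2{u^2},\qquad\sum_jj^{-1/2}\min\{1,u^2/j\}\le Cu .$$

Hence the last term of (12) sums to at most $CV$.

Finally, consider $F_j$. If $|\beta_k|>1/2$ for some $k\in R_0$, then $M\ge c/\ell$. On $F_j$, some far site then has $|\beta_k|\ge cj^{-5}e^{\gamma4^I}\ge j^2+1$. This has probability at most $2Vj^{-3}$.

Otherwise $|\beta_k|\le1/2$ at all sites of $R_0$, of which there are at least $\ell$. Cantelli's inequality gives $\mathbb P(\xi\le-1/2)\le\varrho:=4V/(1+4V)$. As we sample without replacement, this case has probability at most $\varrho^{\sqrt j}$. Combining these bounds with Lemma 3.4, and using $\min\{a,b\}\le a^{2/3}b^{1/3}$ and $j\ge36$, we obtain

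$$\mathbb P(F_j)\le2Vj^{-3}+C\varrho\,j^{-1/2}\varrho^{\sqrt j/6}.$$

Comparison with an integral gives

$$\varrho\sum_{j\ge1}j^{-1/2}\varrho^{\sqrt j/6}\le\frac{12\varrho}{\log(1/\varrho)}\le\frac{12\varrho}{1-\varrho}=48V.$$

Thus $\sum_j\mathbb P(F_j)\le CV$. This proves Theorem 3.1, and with it part 1 of Theorem 1.1. ∎

## 4 Asymptotic behaviour of the expected number of equilibria

In this section $\gamma=1$, so $c$ and $C$ are absolute.

### 4.1 A matching lower bound

We use the following case of Bolthausen's theorem [Bol84]. Let $\beta$ be a shuffled list with $s>0$, and let $u\ne0$ have sum zero. Then the Kolmogorov distance between the standardised sum $\sum_ku_k\beta_k$ and the standard normal law is at most

$$C\kappa\sum_k|u_k|^3\big/\|u\|_2^3.\tag{13}$$

**Proposition 4.1.** *For a shuffled list with $s>0$, the expected number of sign changes of $g$ on $(0,1)$ is at least $c\min\{\sqrt d,V\}-C\kappa^2$.*

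*Proof.* For an integer $1\le i\le\sqrt n/2$, let $p^i$ be the probability vector of the binomial law with parameters $n$ and $i^2/n$. This law has mean $i^2$ and variance between $3i^2/4$ and $i^2$. Hence $\max_kp^i_k\le C/i$ and $\|p^i\|_2^2\ge c/i$.

Let $A$ be a large fixed integer. Suppose that $A\le i\le\sqrt n/4$, and put $i'=i+A\le2i$. The means of $p^i$ and $p^{i'}$ differ by at least $2Ai$. Splitting the sum at their midpoint and using Chebyshev's inequality gives $\langle p^i,p^{i'}\rangle\le C/(A^2i)$.

Subtract $1/d$ from every coordinate of both vectors. This lowers their squared norms and their inner product by $1/d\le1/(16Ai)$. For $A$ large, the centred vectors have squared norms at least $c/i$, and the cosine of their angle lies in $[-1/2,1/2]$. Each linear combination $u$ of them therefore satisfies $\max_k|u_k|\le Ci^{-1/2}\|u\|_2$.

Let $Q$ and $Q'$ be the standardisations of $g(i^2/n)$ and $g(i'^2/n)$. By (14), their correlation lies in $[-1/2,1/2]$. By (13), every standardised non-zero linear combination of them is within $C\kappa/\sqrt i$ of the normal law.

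Both values of $g$ have mean $\mu$ and standard deviation at least $cs/\sqrt i$. If $i\le V$, there is thus an absolute constant $C_1$ such that the event $\{Q>C_1,\ Q'<-C_1\}$ forces a sign change in $(i^2/n,i'^2/n)$.

This event has probability at least $c$ whenever $\kappa/\sqrt i$ is below a suitable absolute constant. Otherwise there would be a sequence of examples in which $\kappa/\sqrt i$ and the probability both tend to zero, and the correlations converge. By the Cramér–Wold theorem, $(Q,Q')$ would converge in law to a non-degenerate Gaussian pair. Such a pair gives positive mass to the open quadrant, contradicting the portmanteau theorem.

Now sum over the multiples $i$ of $A$ with $C\kappa^2\le i\le\min\{V,\sqrt n/4\}$. The corresponding intervals are disjoint, and $\kappa\ge1$ absorbs the rounding error. ∎

This proves part 2 of Theorem 1.1. Every second sign change of $g$ is an asymptotically stable equilibrium. So parts 1 and 2 also hold for stable equilibria, with different constants.

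### 4.2 Payoffs with a common component

**Corollary 4.2.** *Let $\beta_k=\sqrt r\,Y+\sqrt{1-r}\,\xi_k$ with $0\le r<1$. Suppose that the $\xi_k$ are i.i.d. with mean $0$ and variance $1$, and that $Y$ is any real random variable independent of them. Put*

$$\Phi=\mathbb E\min\Big\{\sqrt d,\frac{1-r}{rY^2}\Big\}.$$

*Then $\mathbb EN\le C\Phi$. If $\mathbb E|\xi_0|^3<\infty$, then also $\mathbb EN\ge c\Phi-C'$, where $C'$ depends only on the law of $\xi_0$.*

*Proof.* Condition on $Y$ and put $z=Y\sqrt{r/(1-r)}$. Then $V=s_\xi^2/(z+\bar\xi)^2$, where $\bar\xi$ and $s_\xi^2$ are the empirical mean and variance of the $\xi_k$. For $z\ne0$,

$$\mathbb E\min\{\sqrt d,V\}\le\frac4{z^2}+\sqrt d\;\mathbb P\big(|\bar\xi|>|z|/2\big)\le\frac8{z^2}.$$

The left side is also at most $\sqrt d$, so Theorem 3.1 gives the upper bound.

For the lower bound, use the law of large numbers and Chebyshev's inequality. For large $d$, with probability at least $1/2$, we have $s_\xi^2\ge1/2$, $\kappa\le2\mathbb E|\xi_0|^3$ and $\bar\xi^2\le d^{-1/2}$. On this event $V\ge\frac18\min\{z^{-2},\sqrt d\}$. Apply Proposition 4.1 conditionally on the multiset of values. The finitely many remaining $d$ are absorbed in $C'$. ∎

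For $0<r<1$,

$$\Phi=\int_0^{\sqrt d}\mathbb P\Big(Y^2<\frac{1-r}{ru}\Big)\,du .$$

Under the hypothesis of part 3 of Theorem 1.1, the integrand has order $u^{-\alpha/2}$ for large $u$. Integrating proves that part.

Taking $Y$ constant gives another consequence. For i.i.d. payoff differences with finite variance and non-zero mean,

$$\mathbb EN\le C\,\frac{\mathrm{var}(\beta_0)}{(\mathbb E\beta_0)^2}\qquad\text{for every }d.$$

## 5 Conclusion

In two-strategy games, exchangeability of the payoff differences limits the expected number of internal equilibria to order $\sqrt d$. A systematic advantage of one strategy imposes the further bound $CV$. This is a distribution-free counterpart, up to constants, of the effect of correlation found in [DTH19a]. The correlation alone does not determine the growth rate.

Some restrictions are necessary. The list $(1,0,\dots,0)$ has $V=d-1$ and no internal equilibrium in any order, so the lower bound needs a term such as $C\kappa^2$. A non-zero constant list makes (1) a multiple of $(1+y)^{d-1}$, so Theorem 3.1 cannot include negative roots counted with multiplicity. We leave two questions open.

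*The optimal constant.* Our proof gives a very large $C$. We do not know whether the supremum of $\mathbb EN$ over exchangeable laws is asymptotic to the Gaussian value $\sqrt{d/2}$.

*More strategies.* Our argument starts from Descartes' rule in one variable. A distribution-free bound for three or more strategies would need a substitute for that step.

## 6 Appendix: detailed proofs and computations

### 6.1 Proof of Lemma 3.2

We have $w_k=w_{j-k}$. Write $z=k-j/2$. For $j/2\le k<j$,

$$\frac1\gamma\log\frac{w_k}{w_{k+1}}=\log\Big(1+\frac{2z+1}{j-k}\Big)+\log\Big(1+\frac{2z+1}{n-k}\Big).$$

The first logarithm is at least $(2z+1)/(k+1)\ge(2z+1)/j$, and the second is positive. If $z\le j/4$, each is at most $4(2z+1)/j$. Since $t_{k+1}^2-t_k^2=(2z+1)/j$, summing gives the two ratio bounds in (a). Together with $\sum_kw_k=1$, they give $\max_kw_k\asymp1/\ell$, and the rest of (a) follows.

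Next,

$$w_k'=\frac{w_k\rho_k^\gamma}{\sum_lw_l\rho_l^\gamma},\qquad\rho_k=\frac{1-2z/j}{1+z/(n+1-j/2)}.$$

Since $n\ge j$, we have $1/j\le\rho_k\le j+2$ for $k<j$, while $\rho_j=0$. For $|z|\le j/4$, Taylor's formula gives

$$\rho_k^\gamma=1-\lambda z/j+O(z^2/j^2),$$

where $0\le\lambda\le4$ does not depend on $k$. The weights are even in $z$ and satisfy $\sum_kw_kz^2\le Cj$. Their total over $|z|>j/4$ is $O(e^{-cj})$. Hence $\sum_lw_l\rho_l^\gamma=1+O(1/j)$. This proves (c). It also gives $|w_k'/w_k-1|\le C(|z|+1)/j$ for $|z|\le j/4$, which is (b). ∎

### 6.2 Proof of Lemma 3.3

Let $v=w'-w$. For $0\le i\le I$, put

$$\theta_i=\sum_{t_k\le2^i}v_k=-\sum_{t_k>2^i}v_k,\qquad f^i=\theta_i\,\frac{\eta\,\mathbf 1_{R_{i+1}}}{\sum_{k\in R_{i+1}}\eta_k},$$

and let $f^{-1}=0$. Define

$$v^i=v\mathbf 1_{R_i}+f^{i-1}-f^i,\qquad v^{\rm far}=v\mathbf 1_{\{t_k>2^I\}}+f^I.$$

These vectors add up to $v$ and have the stated supports, and each $v^i$ has sum zero. By Lemma 3.2(b) and (c), it remains to show that $|\theta_i|\le C\sum_{R_{i+1}}\eta_k$.

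Let $l\in R_{i+1}$ have the least value of $t_l$. Lemma 3.2 gives

$$|\theta_i|\le Cw_l\sum_{t_l\le t_k\le\ell/4}\frac{t_k}\ell\,e^{-\gamma(t_k^2-t_l^2)}+Cj^2w_le^{-\gamma(j/16-t_l^2)}\le Cw_l .$$

To bound the sum, note that one step outwards from $k$ increases $t_k^2$ by an amount between $t_k/\ell$ and $1$. The sum is therefore at most a constant times $\int_0^\infty e^{-\gamma u}du$.

On the other hand, at least $2^{-i-1}\ell$ sites satisfy $t_l\le t_k\le t_l+2^{-i-1}$. They lie in $R_{i+1}$ and have $t_k^2-t_l^2\le2$, so each has $\eta_k\ge c\,2^iw_l/\ell$. Thus $\sum_{R_{i+1}}\eta_k\ge cw_l$. ∎

### 6.3 Proof of Lemma 3.6

Subtracting constants, we may assume $\sum_ku_k=\sum_kz_k=0$. We have $\mathbb Ez_k^2=\sigma^2/m$ and $\mathbb Ez_kz_l=-\sigma^2/(m(m-1))$ for $k\ne l$. This gives the classical formula, for weights of sum zero,

$$\nu^2:=\mathrm{var}\,T=\frac{\sigma^2}{m-1}\sum_ku_k^2.\tag{14}$$

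Choose $(k,l)$ uniformly from $\{1,\dots,m\}^2$, and exchange the items at these sites. The new sum is $T'=T-(u_k-u_l)(z_k-z_l)$. The pair $(T,T')$ is exchangeable, and $\mathbb E[T'-T\mid z]=-2T/m$. So for every function $f$,

$$\mathbb E\big[(T'-T)(f(T')-f(T))\big]=\frac4m\,\mathbb E[Tf(T)].\tag{15}$$

Expanding the squares gives

$$\sum_{k,l}(u_k-u_l)^2(z_k-z_l)^2=2m\sum_ku_k^2z_k^2+2\sigma^2\sum_ku_k^2+4T^2 .$$

The left side is also at most $2mW^2\sigma^2$. Thus, for every arrangement,

$$\frac{\nu^2}m\le\mathbb E[(T'-T)^2\mid z]\le\frac{2W^2\sigma^2}m.\tag{16}$$

*Part (a).* For an integer $q\ge1$, convexity gives

$$|a^{2q-1}-b^{2q-1}|\le\tfrac{2q-1}2\,|a-b|\,(a^{2q-2}+b^{2q-2}).$$

Taking $f(y)=y^{2q-1}$ in (15) and using (16), we get $\mathbb ET^{2q}\le\frac{2q-1}2W^2\sigma^2\,\mathbb ET^{2q-2}$. Apply this for $q=1,2,3,4$.

*Part (b).* The spacing of the $u_k$ gives $\nu\ge m\delta\sigma/\sqrt{12}$ and $W\ge m\delta/2$. Put $z_*=\max_k|z_k|\le\sigma$ and $\Delta=2Wz_*$, so that $|T'-T|\le\Delta$. Let

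$$p_1=\mathbb P(|T-x|\le L+\Delta),\qquad\Pi=\mathbb P(|T|\ge|x|-L-4W\sigma).$$

Use (15) with $f(y)=\int_0^y\mathbf 1\{|a-x|\le L+2\Delta\}\,da$. This function is non-decreasing, and $f(T')-f(T)=T'-T$ whenever $|T-x|\le L+\Delta$. Also $|f|\le2(L+2\Delta)$, and $f(y)=0$ when $|y|<|x|-L-2\Delta$. By (16) and the Cauchy–Schwarz inequality, $\nu^2p_1\le8(L+2\Delta)\nu\,\Pi^{1/2}$. Since also $p_1\le\Pi$,

$$p_1\le\min\{1,\,8(L+2\Delta)/\nu\}\,\Pi^{1/2}.\tag{17}$$

If $L>\Delta$, this is at most $CL\,\Pi^{1/2}/(m\delta\sigma)$, which proves (b) because $W\ge m\delta/2$.

Suppose that $L\le\Delta$. Changing the signs of $z$ and $x$ if necessary, fix an item $e$ of value $z_*$. Call an item *low* if its value is at most $z_*/2$. The values have sum zero and are at least $-z_*$, so at least $m/3$ items are low.

Order the sites by increasing $u_k$. Condition on the relative order of the low items, and on the sites of all items other than $e$ and the low ones. At least $m/3$ equally likely arrangements remain, each obtained from the previous one by moving $e$ past one low item. Each move raises $T$ by at least $z_*\delta/2$, and all the moves together raise it by at most $\Delta$.

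Hence at most $1+4L/(z_*\delta)$ of these arrangements satisfy $|T-x|\le L$. If one does, then all satisfy $|T-x|\le L+\Delta$. Using (17),

$$\mathbb P(|T-x|\le L)\le\frac3m\Big(1+\frac{4L}{z_*\delta}\Big)p_1\le\frac3m\Big(1+\frac{192\,WL}{\delta\nu}\Big)\Pi^{1/2}.$$

The lower bound on $\nu$ completes the proof. ∎

### 6.4 Proof of Lemma 3.8

We may assume $V\le\ell$, since $\Theta_i\le1$. Write $\beta_k-1=\xi_k'+\xi_k''$, where $\xi_k'=(\beta_k-1)\mathbf 1\{|\beta_k-1|\le\ell\}$. Put

$$\Gamma=\mathbb E|\xi_0''|+\ell^{-3}\,\mathbb E(\xi_0')^4+\ell^{-2}V^2.$$

We must show that $\mathbb E\Theta_i\le C\Gamma$. We use

$$\Theta_i\le\mathbf 1\{|x_i-1|>1/2\}+16\min\{1,\tau_i^4\}.$$

Let $u$ be obtained from $w$ by averaging over $U_i$. It is a probability vector with $u_k\le C/\ell$. With $\zeta_k=\xi_k'-\mathbb E\xi_k'$, we have

$$x_i-1=\sum_ku_k\zeta_k+\sum_ku_k(\xi_k''-\mathbb E\xi_k'').$$

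The second sum has expected absolute value at most $2\mathbb E|\xi_0''|$.

For the first sum, let $M_2=\mathbb E\zeta_0^2\le V$ and $M_4=\mathbb E\zeta_0^4$. Then $M_4\le dM_2^2$ and $M_4\le16\,\mathbb E(\xi_0')^4$. Since $\sum_{k=0}^n\zeta_k=0$ and we sample without replacement,

$$\mathbb E\zeta_0^3\zeta_1=-\frac{M_4}{d-1},\qquad\mathbb E\zeta_0^2\zeta_1^2\le M_2^2,$$

$$\mathbb E\zeta_0^2\zeta_1\zeta_2=-\frac{\mathbb E\zeta_0^3\zeta_1+\mathbb E\zeta_0^2\zeta_1^2}{d-2}=O\Big(\frac{M_2^2}d\Big),\qquad\mathbb E\zeta_0\zeta_1\zeta_2\zeta_3=-\frac{3\,\mathbb E\zeta_0^2\zeta_1\zeta_2}{d-3}=O\Big(\frac{M_2^2}{d^2}\Big).$$

Expanding the fourth power, and using $d\ge\ell$, gives

$$\mathbb E\Big(\sum_ku_k\zeta_k\Big)^4\le C\big(\ell^{-3}M_4+\ell^{-2}M_2^2\big).$$

By Markov's inequality, $\mathbb P(|x_i-1|>1/2)\le C\Gamma$.

Finally, $\tau_i\le a+b$, where

$$a=\frac1{m_i}\Big(\sum_{k\in U_i}(\xi_k')^2\Big)^{1/2},\qquad b=\frac1{m_i}\sum_{k\in U_i}|\xi_k''|.$$

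Hence $\min\{1,\tau_i^4\}\le16a^4+2b$. Since $|U_i|\le Cm_i$, $m_i\ge\ell$ and $\mathbb E(\xi_0'\xi_1')^2\le V^2$, both $\mathbb Ea^4$ and $\mathbb Eb$ are at most $C\Gamma$. ∎
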